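# The Exact Round Complexity of Multimodal Co-Training

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many rounds co-training can take in the worst case. Two classifiers, drawn from classes of VC dimension at most $d$, are alternately retrained on a small labeled set and on each other's pseudo-labels for $N$ unlabeled examples. Pan and Woodard recently claimed that co-training converges geometrically when the views are conditionally independent. We show that the longest run of this procedure then has $\Theta(N^{3/4}d^{1/4})$ rounds, for every $d$ between a constant multiple of $\log^3N$ and $N$. More generally, if the views have conditional dependence at most $\rho$, the worst-case number of rounds that improve the training objective by at least $\varepsilon$ is

$$\Theta\left(\frac1\varepsilon\sqrt{\varepsilon+\rho+\sqrt{d/N}}\right).$$

Both bounds hold with high probability over an i.i.d. sample. In the lower-bound examples, every classifier is accurate and every update is unique, yet both views finish with a larger true error than they had at the start.

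## 1 Introduction

Unlabeled multimodal data is often plentiful where labels are scarce. Co-training exploits this by letting a classifier on one modality label examples for a classifier on the other, and then exchanging their roles [2]. Each round requires retraining both models, so the number of rounds governs the cost of the method.

Pan and Woodard [1, Theorem 3.5] state that, for sufficient and conditionally independent views, the larger of the two errors decreases in every round and contracts geometrically toward a floor. They also argue that more unlabeled data and more independent views improve convergence. Their proof bounds the new maximum error by the old one plus a nonnegative constant, which does not yield a contraction. This leaves open whether conditional independence speeds up the iteration at all, and by how much.

We answer this question up to constant factors for co-training by empirical risk minimization on a fixed pool. Counting disagreements shows that the process stops improving within $O(N)$ rounds. Conditional independence lowers this to $O(N^{3/4}d^{1/4})$, and no analysis valid for all initializations can lower it further.

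### 1.1 Contributions

**Convergence guarantee:** We prove an upper bound on the number of rounds that holds simultaneously for all initializations and tie-breaking rules. It requires neither convexity nor realizability.

**Failure of geometric convergence:** We construct conditionally independent views on which co-training, from a fixed initial pair and with arbitrarily much unlabeled data, needs $\Omega(\varepsilon^{-1/2})$ rounds to reach tolerance $\varepsilon$. Both true errors rise over the run.

**Matching lower bound:** Our main result shows that the sampling term in the upper bound is also necessary. Even under exact conditional independence, a typical pool contains accidental correlations that implement a binary counter, and co-training follows this counter one step at a time.

**Value of data and independence:** The resulting formula shows how much unlabeled data and view independence each help, and where they stop helping.

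### 1.2 Related Work

Most co-training theory concerns sample size and generalization. Blum and Mitchell [2] showed that conditional independence turns a weak predictor into a source of randomly corrupted labels. Dasgupta, Littman and McAllester [4] bounded error by disagreement, and Abney [5] allowed weak dependence. Alternating minimization of an agreement objective goes back to Collins and Singer [3].

Besides [1], two analyses of the iteration are closest to ours. Balcan, Blum and Yang [6] obtain a number of rounds logarithmic in the inverse target error. They assume expansion, a realizable target, and learners that are never confidently wrong. Wang and Zhou [7] prove convergence of disagreement and error rates for a variant that accumulates pseudo-labels. For the procedure studied here, we know of no earlier upper bound below the counting bound and no earlier polynomial lower bound under conditional independence. Appendix A credits the techniques that our proofs borrow.

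## 2 Preliminary and Problem Formulation

### 2.1 Notation and Definitions

An example is a triple $(X^{(1)},X^{(2)},Y)$ with $Y\in\{-1,+1\}$. The classes $\mathcal H^{(1)}$ and $\mathcal H^{(2)}$ consist of $\{-1,+1\}$-valued classifiers on the two views. We write $f$ for $f(X^{(1)})$ and $g$ for $g(X^{(2)})$. The true error of $f$ is $\Pr[f\ne Y]$. An *instance* is a distribution together with two classes, all fixed before sampling. The learner receives $N_L$ labeled examples $\mathcal L$ and $N$ unlabeled examples $\mathcal U$, all independent. Logarithms are natural, and we assume the usual measurability conditions.

### 2.2 The Multimodal Learning Setting

Let $\bar f(y)=\mathbb E[f\mid Y=y]$, and define $\bar g$ likewise. The *dependence* of an instance is its largest average conditional covariance:

$$\operatorname{dep}=\sup_{f\in\mathcal H^{(1)},\,g\in\mathcal H^{(2)}}\big|\mathbb E[fg]-\mathbb E[\bar f(Y)\bar g(Y)]\big|\in[0,1].$$

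It is zero when the views are conditionally independent given $Y$.

### 2.3 Problem Formulation

The training objective adds the labeled mistakes of both classifiers to their disagreements on the pool:

$$J(f,g)=\frac1N\Big(\sum_{\mathcal L}\mathbf 1[f\ne Y]+\sum_{\mathcal L}\mathbf 1[g\ne Y]+\sum_{\mathcal U}\mathbf 1[f\ne g]\Big).$$

For binary outputs, the last sum is both the pseudo-label loss and, up to a factor of four, the squared agreement loss.

### 2.4 The Algorithm

> **Algorithm 1 (Co-Training).** Start from any pair $(f_0,g_0)$. In round $t=1,2,\dots$:
>
> 1. Label $\mathcal U$ with $g_{t-1}$ and choose $f_t\in\arg\min_f J(f,g_{t-1})$.
> 2. Label $\mathcal U$ with $f_t$ and choose $g_t\in\arg\min_g J(f_t,g)$.

This is the freeze-and-retrain step of [1, Algorithm 1], applied to the whole pool without confidence filtering. The convergence argument in [1] likewise analyzes retraining on a mixture of true labels and unfiltered pseudo-labels.

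Round $t$ is *$\varepsilon$-productive* if $J(f_{t-1},g_{t-1})-J(f_t,g_t)\ge\varepsilon$. For a given sample, let $T_\varepsilon$ be the largest number of $\varepsilon$-productive rounds in any run. Maximizing over initializations after the sample is drawn is the usual convention for iterative methods on random inputs, such as $k$-means [10]. Since $NJ$ is an integer, $T_{1/N}$ counts all improving rounds.

## 3 Main Results

This section states the upper bound, the two constructions that match it, and their consequences. All proofs are in Appendix B.

### 3.1 Assumptions

**Assumption 3.1 (Model Complexity).** *Both classes have VC dimension at most $d$, where $1\le d\le N$. Also, $N_L\le N$.*

**Assumption 3.2 (View Dependence).** *The instance satisfies $\operatorname{dep}\le\rho$, where $\rho\in[0,1]$.*

These two assumptions enter our bounds only through the *effective dependence*

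$$\kappa=\rho+\sqrt{d/N}.$$

**Assumption 3.3 (Classifier Quality).** *Every classifier in either class has true error at most $\eta$, where $\eta\in(0,1/2)$ is a fixed constant.*

The upper bound does not need this assumption. Our examples satisfy it for any prescribed $\eta$. They therefore have sufficient views, good initial classifiers, and teachers that label a fresh example correctly with probability at least $1-\eta$, as [1] asks.

### 3.2 Convergence of Multimodal Co-Training

Under conditional independence, $\mathbb E[fg]$ is the inner product of $\bar f$ and $\bar g$. These are functions of a binary label, and hence vectors in a plane. We first bound the length of any iteration with approximately this structure.

**Lemma 3.4 (Nearly Planar Best Responses).** *Suppose that $|\Phi(f,g)-\langle x_f,y_g\rangle|\le\xi$ for all $f,g$, where $x_f$ and $y_g$ lie in the unit disc of $\mathbb R^2$. Let $\varepsilon>0$ and $\omega=\varepsilon+\xi$. In any run of alternating maximization of $\Phi$, at most $20(\omega+18\sqrt\omega)/\varepsilon$ rounds increase $\Phi$ by $\varepsilon$ or more.*

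Each gain of order $\omega$ forces a move of order $\sqrt\omega$ along a convex curve of bounded length. Uniform convergence then transfers the lemma to co-training.

**Theorem 3.5 (Upper Bound).** *There is a universal constant $C$ such that, under Assumptions 3.1 and 3.2, with probability at least $1-e^{-d}$,*

$$T_\varepsilon\le C\,\frac{\sqrt{\varepsilon+\kappa}}{\varepsilon}\qquad\text{for all }\varepsilon\in(0,1].$$

Since $d$ is only an upper bound on the VC dimension, it may be increased to obtain higher confidence.

### 3.3 Lower Bounds for Multimodal Co-Training

In the remaining statements, $c$ and $C$ are positive constants that depend only on $\eta$, and $N\ge C$. The first construction shows that the rate $\varepsilon^{-1/2}$ persists however large the pool is.

**Proposition 3.6 (Slow Convergence from a Fixed Start).** *Suppose that $C\big(\sqrt{(\log N)/N}+N_L/N\big)\le\varepsilon\le c$. There are an instance and a fixed initial pair with the following properties. The views are conditionally independent, Assumption 3.3 holds, and each class has at most $\sqrt N$ members. With probability at least $1-1/N$:*

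1. *every update is unique;*
2. *the run begins with at least $c\,\varepsilon^{-1/2}$ consecutive $\varepsilon$-productive rounds;*
3. *the run reaches a fixed point at which both true errors exceed their initial values by at least $c$.*

Geometric convergence of the objective, at a rate determined by the assumptions, would allow only $O(\log(1/\varepsilon))$ productive rounds. Part 2 excludes this. Part 3 shows that the decrease in error asserted in [1] fails for Algorithm 1.

The term $\sqrt{d/N}$ in Theorem 3.5 is harder to match. The upper bound treats sampling noise as adversarial, whereas one might expect random noise to trap the iteration quickly. Our main theorem shows that the adversarial estimate is correct.

**Theorem 3.7 (Matching Lower Bound).** *Suppose that $C\log^3N\le d\le N$, $N_L\le cd$, $\rho\in[0,1]$ and $1/N\le\varepsilon\le c\kappa$. There is an instance satisfying Assumptions 3.1–3.3 such that, with probability at least $1-1/N$, some initial pair has the following properties:*

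1. *every update is unique, and all classifiers in the run, including the initial ones, make no mistakes on $\mathcal L$;*
2. *the run begins with at least $c\sqrt\kappa/\varepsilon$ consecutive $\varepsilon$-productive rounds;*
3. *the run reaches a fixed point at which both true errors exceed their initial values by at least $c$.*

*If $\rho\le\sqrt{d/N}$, the views of this instance are exactly conditionally independent.*

The run has about $\kappa^{-1/2}$ phases. The population distribution drives the move from one phase to the next. Within each phase, a counter encoded in small correlations between the views delays that move for about $\kappa/\varepsilon$ rounds.

To make these correlations appear by chance, we give each view $M=e^{\Theta(d)}$ conditionally independent copies of one feature. Some pair of copies, out of $M^2$, has exactly the empirical joint counts that we need. A single update can choose among only $M$ copies, which is too few to find a profitable way out of that pair.

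Table 1 compares the resulting bounds with earlier ones.

| Analysis | Setting | Number of rounds |
|---|---|---|
| Counting argument | Algorithm 1, arbitrary views | $O(N)$ improving rounds |
| Balcan, Blum and Yang [6] | Expansion, realizability, one-sided learners | Logarithmic in the inverse error |
| Pan and Woodard [1] | Conditional independence | Geometric convergence claimed |
| This work | Algorithm 1, conditional independence | $\Theta(N^{3/4}d^{1/4})$ improving rounds |
| This work | Algorithm 1, dependence at most $\rho$ | $\Theta(N\sqrt\rho+N^{3/4}d^{1/4})$ improving rounds |

*Table 1: Comparison of convergence analyses for co-training.*

Let $\mathcal T_\varepsilon$ be the supremum of the median of $T_\varepsilon$ over all instances satisfying Assumptions 3.1–3.3.

**Corollary 3.8 (Effect of Unlabeled Data and View Independence).** *If $C\log^3N\le d\le N$, $N_L\le cd$ and $1/N\le\varepsilon\le c$, then, with constants depending only on $\eta$,*

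$$\mathcal T_\varepsilon=\Theta\left(\frac1\varepsilon\sqrt{\varepsilon+\rho+\sqrt{d/N}}\right).$$

This confirms the qualitative prediction of [1] that data and independence help, and it gives their limits. Unlabeled data stops reducing the number of rounds once $N$ reaches the order of $d/(\varepsilon+\rho)^2$. Reducing dependence stops helping once $\rho$ reaches the order of $\varepsilon+\sqrt{d/N}$. Together, they improve $1/\varepsilon$ to $1/\sqrt\varepsilon$ and no further.

**Corollary 3.9 (Rounds until Termination).** *For the same range of $d$ and $N_L$,*

$$\mathcal T_{1/N}=\Theta\big(N\sqrt\rho+N^{3/4}d^{1/4}\big).$$

*Over exactly conditionally independent instances, the worst case is $\Theta(N^{3/4}d^{1/4})$. Both statements remain true if the algorithm halts at its first non-improving round.*

In particular, the counting bound $O(N)$ is attained at any fixed positive level of dependence.

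## 4 Conclusion

We have determined the worst-case round complexity of co-training on a fixed pool, up to constants, in terms of tolerance, view dependence, model complexity and pool size. Conditional independence gives a polynomial speedup, but it guarantees neither geometric convergence nor a decrease in error. For the length of the longest run, sampling noise is as harmful as a true dependence of size $\sqrt{d/N}$.

### 4.1 Limitation and Future Work

The initial pair in Theorem 3.7 minimizes the labeled empirical risk, but it is selected using the pool. For an initial pair fixed before sampling, with conditional independence and $N_L\le\sqrt N$, our bounds on the number of improving rounds are $\Omega((N/\log N)^{1/4})$ and $O(N^{3/4}d^{1/4})$. We have not closed this gap.

Our lower bounds use specially built classes, so particular classes such as halfspaces may converge faster. We also do not determine the rate for $d$ below $\log^3N$. Finally, the upper bound is proved for binary outputs and does not cover confidence filtering or a shrinking pool.

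## A More Related Work

### A.1 Other Lower Bounds

Darnstädt, Simon and Szörényi [8] prove nearly tight bounds under conditional independence on the number of labels needed in supervised learning. Tight polynomial rates are also known for general nonconvex alternating schemes, such as the difference-of-convex algorithm [9]. In that setting, the adversary chooses the objective. Here it chooses only a distribution and two classes, and the objective is random.

### A.2 Sources of the Techniques

The reduction of agreement to two class-conditional rates underlies [2, 4]. Adding a unit normal to a boundary point, as in Lemma 3.4, is a device from the approximation of convex bodies [11, 12]. Gray codes as long improving paths go back to the Klee–Minty cube [13]. The factor $\sqrt2$ between optimizing over both sides of a random matrix and optimizing over one side is familiar from the large average submatrix problem [14, 15]. We use a version of that gap to keep co-training inside the counter.

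## B Proof

### B.1 Proof of Lemma 3.4

Write $\Phi_t=\Phi(f_t,g_t)$, $x_t=x_{f_t}$ and $y_t=y_{g_t}$. The sequence $\Phi_t$ is nondecreasing. Let $q=\lceil18\omega/\varepsilon\rceil+1\le20\omega/\varepsilon$. Among the rounds that gain at least $\varepsilon$, keep the first and then every $q$-th. It suffices to show that at most $1+18/\sqrt\omega$ rounds are kept.

Let $s<t$ be kept. At least $q-1$ rounds in $[s+2,t]$ gain $\varepsilon$ or more, so

$$\Phi(f_t,g_s)\le\Phi(f_{s+1},g_s)\le\Phi_{s+1}\le\Phi_t-18\omega.$$

Also $\Phi(f_s,g_t)\le\Phi_s$, since $g_s$ is a best response to $f_s$. Hence

$$\langle x_t,y_t-y_s\rangle\ge16\omega,\qquad\langle x_s,y_s-y_t\rangle\ge-2\omega.\tag{1}$$

In particular, $|x_t|\ge8\omega$ for every kept round except the first. Group these rounds according to $r\le|x_t|<2r$, where $r=8\omega2^l\le1$ and $l\ge0$.

Fix a group, and put $\hat x_t=x_t/|x_t|$ and $w_t=\hat x_t+y_t$. For distinct members $s,t$, in either order, (1) gives

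$$|w_t-w_s|^2\ge4\langle\hat x_t-\hat x_s,y_t-y_s\rangle\ge\frac{24\omega}r,\qquad\langle\hat x_t,w_s-w_t\rangle\le\frac{2\omega}r.$$

Let $Q$ be the convex hull of the points $w_t$ in the group. By the second inequality, each $w_t$ is within $2\omega/r$ of a point on the boundary of $Q$. Since $\omega/r\le1/8$, these boundary points are pairwise separated by at least

$$\sqrt{24\omega/r}-4\omega/r\ge3\sqrt{\omega/r}.$$

The set $Q$ lies in a disc of radius $2$, so its perimeter is at most $4\pi$. The group therefore has at most $5\sqrt{r/\omega}$ members. Summing over the dyadic values $r\le1$ gives at most $18/\sqrt\omega$. ∎

### B.2 Proof of Theorem 3.5

Let $b=N_L/N\le1$ and define

$$4\Phi(f,g)=b^2+\frac1N\Big(\sum_{\mathcal U}fg+\sum_{\mathcal L}Yf+\sum_{\mathcal L}Yg\Big).$$

Then $J+2\Phi$ is constant, so Algorithm 1 alternately maximizes $\Phi$.

We use the standard VC bound [16]. For a $\{-1,+1\}$-valued class of VC dimension $O(d)$, all sums over $n$ i.i.d. examples are within $O(\sqrt{dn})$ of their means, with probability at least $1-e^{-d}/3$. The classes $\{fg\}$, $\{Yf\}$ and $\{Yg\}$ have VC dimension $O(d)$ by Sauer's lemma. With Assumption 3.2, it follows that, with probability at least $1-e^{-d}$ and uniformly in $f,g$,

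$$\Phi(f,g)=\mathbb E\left[\frac{\bar f(Y)+bY}2\cdot\frac{\bar g(Y)+bY}2\right]+O(\kappa).$$

The two factors lie in the unit ball of $L^2(Y)$, which has dimension at most two. Apply Lemma 3.4 with tolerance $\varepsilon/2$ and $\xi=O(\kappa)$, and use $\varepsilon+\kappa\le3$. ∎

### B.3 Proof of Proposition 3.6

From now on, constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $\eta$. We take $\mu>0$ sufficiently small in terms of $\eta$, and then choose $c$ and $C$ in terms of $\eta$ and $\mu$. Set

$$m=1-\eta,\qquad\sigma=\sqrt{1-m^2}.$$

Let $K$ be the largest even integer with $2K^2\le N$, so that $N-2K^2=O(\sqrt N)$. Let $h$ be a positive even integer satisfying

$$h^2\ge K/\mu,\qquad h\le\mu K/10,\tag{2}$$

and put $A=\lfloor\mu K/h\rfloor\ge10$. Steps 1 and 2 hold for every such $h$ and are reused in Section B.4.

**Step 1: Features and templates.** Partition $K$ slots into the following *cells*:

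- a *wrong anchor* with $\lfloor\eta K/2\rfloor$ slots;
- *dial cells* of sizes $1,1,2,4,8,\dots$, with total size between $4\mu K$ and $8\mu K$;
- pairs of equally large *register cells*, with total size $O(\mu K)$, used only in Section B.4;
- a *correct anchor* containing the remaining slots.

Let $P$ be the law of the cell containing a uniformly random slot. The label $Y$ is uniform. A *feature* is a pair $(Y,U)$, where $U\sim P$ is independent of $Y$.

Let $R$ be the size of the correct anchor minus the size of the wrong anchor. It is even, and $R=(m+O(\mu))K$. For $a=0,\dots,A$, let $r_a$ be the largest even integer not exceeding

$$\sqrt{R^2+h^2(2a-a^2)}.$$

On $[0,A]$, this square root is at least $K/3$, so its derivative in $a$ has absolute value at most $3\mu h$. Thus $r_0=R$ and

$$|r_a-r_b|\le3\mu h|a-b|+2.\tag{3}$$

A *template of phase $a$* is a $\{-1,+1\}$-valued function of the feature such that, for each label $y$:

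- it equals $y$ on the correct anchor and $-y$ on the wrong anchor;
- it takes opposite values on the two cells of each register pair;
- its sum over the $K$ slots is $yr_a+ha$.

Such a template exists for any choice of signs on the register pairs. Indeed, the dial must contribute $y(r_a-R)+ha$. This is an even integer of absolute value at most $2\mu K$, and signed sums of the dial sizes represent all such integers.

Every template $f$ of phase $a$ has $\bar f(y)=(yr_a+ha)/K$. Consequently,

$$y\bar f(y)=m+O(\mu),\qquad\operatorname{Var}(f\mid Y=y)=\sigma^2+O(\mu).\tag{4}$$

Its true error is $(1-r_a/K)/2=\eta/2+O(\mu)\le\eta$. Since $A\ge10$, we have $h^2A(A-2)\ge\mu^2K^2/2$, and hence $r_A\le R-\mu^2K/4$. The error in phase $A$ therefore exceeds the error in phase $0$ by at least $\mu^2/8$.

**Step 2: Interaction between phases.** Let $z_a=(r_a,ha)$. For templates $f,g$ of phases $a,b$, define

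$$S_0(a,b)=K^2\sum_y\bar f(y)\bar g(y)=2\langle z_a,z_b\rangle.$$

We have $|z_a|^2=R^2+2h^2a+O(K)$. With $k=a-b$, it follows that

$$S_0(a,b)-S_0(b,b)=|z_a|^2-|z_b|^2-|z_a-z_b|^2=h^2(2k-k^2)-(r_a-r_b)^2+O(K).$$

For $k\ne0$, (2) and (3) show that the last two terms have total absolute value at most $h^2k^2/10$. Therefore

$$\frac{S_0(a,b)-S_0(b,b)}{h^2}\quad\begin{cases}=0,&k=0,\\ \in[0.9,\,1.1],&k=1,\\ \le0.4,&k=2,\\ \le-2,&k<0\text{ or }k\ge3.\end{cases}\tag{5}$$

**Step 3: The run.** Take $h=2\lceil\sqrt{\varepsilon N}\rceil$, which satisfies (2). Let the two views be conditionally independent features without registers. Each class contains one template of each phase, so it has $A+1\le\sqrt N$ members.

By Hoeffding's inequality and a union bound, with probability at least $1-1/N$, all pairs satisfy

$$\big|N-2NJ(f,g)-S_0(a,b)\big|=O\big(\sqrt{N\log N}+N_L\big)\le h^2/20.$$

By (5) and the symmetry of $S_0$, the unique best response to phase $b$ in either view is phase $\min(b+1,A)$.

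Start both views in phase $0$. In each of the first $\lfloor A/2\rfloor$ rounds, the update of $f$ alone lowers $NJ$ by at least $0.4h^2\ge\varepsilon N$. There are at least $c\varepsilon^{-1/2}$ such rounds. The run ends with both views in phase $A$, so Step 1 gives the increase in error. ∎

### B.4 Proof of Theorem 3.7

We first design a table of joint counts on which co-training is slow. We then show that a typical sample contains this table, and that no update leaves it.

**Step 1: Parameters.** Since $m^2+\sigma^2=1$, we can fix $\delta\in(0,1/4)$, depending only on $\eta$, such that

$$\zeta:=(1-\delta)(m^2+\sqrt2\,\sigma^2)>1.$$

Set

$$\lambda=\mu\sqrt{d/N},\qquad\Lambda=N\lambda^2/2=\mu^2d/2,\qquad M=\lceil e^\Lambda\rceil.$$

By the choice of $c$ and $C$, both $\log^3N$ and $N_L$ are at most $\mu\Lambda$. We distinguish two cases.

- **Case I:** $\rho<(3/\sigma)\sqrt{d/N}$. Put $\tau=(1-\delta)m\lambda$ and $\theta=(1-\delta)\sqrt2\,\sigma\lambda$.
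- **Case II:** $\rho\ge(3/\sigma)\sqrt{d/N}$. Put $\tau=0$ and $\theta=\mu\rho$, so that $\theta\ge3\lambda/\sigma$.

In both cases, for sufficiently large $N$,

$$\theta=\Theta(\mu\kappa)=O(\mu),\qquad\tau,\lambda=O(\theta),\qquad\sqrt{N\log N}=O(\mu\lambda N).\tag{6}$$

Let $h$ be the largest even integer not exceeding $\mu K\sqrt\theta$. It satisfies (2), because $\theta=O(\mu)$ and $h^2=\Omega(\mu^3K\sqrt d)$.

Put $\gamma=\lceil\varepsilon N\rceil\le2\varepsilon N$. Since $\varepsilon\le c\kappa$, we have $\gamma\le h^2/32$. Let $2^\ell$ be the largest power of two not exceeding $h^2/(32\gamma)$, and put $L=2^\ell-1$.

**Step 2: A counter.** Let $G(0),\dots,G(L)\in\{0,1\}^\ell$ be the reflected Gray code, so that $G(i)$ is the bitwise exclusive or of $i$ and $\lfloor i/2\rfloor$. Define

$$\Delta(i,j)=\sum_{l=0}^{\ell-1}2^{l+1}\,\mathbf 1[G_l(i)\ne G_l(j)].$$

For $i\ne j$, the highest bit at which $G(i)$ and $G(j)$ differ is also the highest bit at which $i$ and $j$ differ. Hence $\Delta(i,j)>|i-j|$.

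Put $D(i,j)=\min\{\Delta(i,j),\Delta(i,j+1)\}$ for $j<L$, and $D(i,L)=\Delta(i,L)$. Define

$$I(i,j)=i+j-D(i,j)\in[-2L,2L].$$

This matrix has the following unique best responses.

- For fixed $j<L$, the maximizer is $i=j+1$, with value $2j+1$. Smaller $i$ give at most $2j$, and larger $i$ have $D(i,j)>i-j-1$. For $j=L$, the maximizer is $i=L$.
- For fixed $i$, the maximizer is $j=i$, with value $2i$. Smaller $j$ give at most $2i-1$, and larger $j$ have $D(i,j)>j-i$.

**Step 3: Running the counter in every phase.** Give the first view states $(a,i)$ and the second view states $(b,j)$, where $0\le a,b\le A$ and $0\le i,j\le L$. Call a pair of states *open* if either

- $a\equiv b\pmod4$, or
- $a\equiv b+1\pmod4$, $i=0$ and $j=L$.

Define

$$S\big((a,i),(b,j)\big)=S_0(a,b)+4\gamma I(i,j)-4h^2\,\mathbf 1[\text{the pair is not open}].\tag{7}$$

The middle term varies by at most $16\gamma L\le h^2/2$. By (5), a response that forms a non-open pair is therefore worse than every response in the opponent's phase. The same holds for a response that is behind the opponent's phase or at least three phases ahead.

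For the second view, this leaves only the opponent's phase. By Step 2, its unique best response to $(a,i)$ is $(a,i)$.

For the first view, it leaves the opponent's phase and, when $j=L$ and $b<A$, the state $(b+1,0)$. The latter wins whenever it is available, since $0.9h^2>h^2/2$. Thus the unique best response to $(b,j)$ is its lexicographic successor, except that the best response to $(A,L)$ is $(A,L)$.

Starting with both views in state $(0,0)$, alternating maximization of $S$ therefore visits all states, one per round. A round within a phase raises $S$ by $8\gamma$. By (5), a round that changes phase raises it by at least $(0.9+2-0.5)h^2\ge8\gamma$. The number of these rounds is

$$(A+1)2^\ell-1\ \ge\ \frac{\mu K}{2h}\cdot\frac{h^2}{64\gamma}\ \ge\ c\,\frac{\sqrt\kappa}{\varepsilon}.\tag{8}$$

The number of states in each view is at most $(2\mu K/h)(h^2/32)\le N$.

**Step 4: Encoding the counter in a table.** The last two terms of (7) can be written as

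$$4\sum_\nu w_\nu\,\alpha_\nu(a,i)\,\beta_\nu(b,j),$$

with $\{0,1\}$-valued functions $\alpha_\nu,\beta_\nu$ and nonzero integers $w_\nu$, as follows.

- The binary expansions of $i$ and $j$ give two terms of weight $\gamma2^l$ for each $l$.
- Consecutive Gray words differ in one bit. So $D(i,j)$ is the sum defining $\Delta(i,j)$, with one bit, determined by $j$, omitted when $j<L$. Splitting according to the value of $G_l(i)$ gives two terms of weight $-\gamma2^{l+1}$ for each $l$.
- Openness depends only on $(a\bmod4,\mathbf 1[i=0])$ and $(b\bmod4,\mathbf 1[j=L])$. This gives at most $64$ terms of weight $-h^2$.

There are $O(\log N)$ terms, and geometric summation gives

$$\sum_\nu\sqrt{|w_\nu|}=O(h),\qquad\sum_\nu|w_\nu|=O(h^2)=O(\mu^2\theta N).\tag{9}$$

For each $\nu$, create register cells $\nu^+$ and $\nu^-$, each with $\lceil\sqrt{|w_\nu|/\theta}\rceil$ slots. By (9), their total size is $O(\mu K)$, as Section B.3 requires. There are $O(\log N)$ cells altogether.

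For each state $(a,i)$ of the first view, fix a template of phase $a$ equal to $2\alpha_\nu(a,i)-1$ on every $\nu^+$. For the second view, do the same with $\beta_\nu$.

A *table* assigns a number $n_y(u,v)$ to each label $y$ and pair of cells $(u,v)$. Its *score* for templates $f,g$ is $\sum_{y,u,v}n_y(u,v)f(y,u)g(y,v)$. Begin with the integer table $K^2P(u)P(v)$, whose score is $S_0$, and modify it in three ways.

*(a) Switches.* Let $o$ denote the wrong anchor. In the table for $y=+1$ and for each $\nu$, add $w_\nu$ at $(\nu^+,\nu^+)$ and $(o,o)$, and subtract $w_\nu$ at $(\nu^+,o)$ and $(o,\nu^+)$. Row and column sums are unchanged. All templates equal $-1$ on $o$ for this label, so the score changes by $4w_\nu\alpha_\nu\beta_\nu$. After all switches, the score is $S$.

*(b) Tilt.* Let $\varphi$ be the function on cells that vanishes off the anchors, has mean $0$ and variance $1$ under $P$, and is positive on the correct anchor. It is bounded by $O(1)$. If the anchors have probabilities $P_+$ and $P_-$, every template satisfies

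$$\mathbb E_P[\varphi(U)\,yf(y,U)]=2\sqrt{\frac{P_+P_-}{P_++P_-}}=\sigma+O(\mu).\tag{10}$$

Define

$$\psi(u,v)=\tau\big(\varphi(u)+\varphi(v)\big)+\theta\varphi(u)\varphi(v)$$

when both $u$ and $v$ are anchors, and $\psi(u,v)=0$ otherwise. Under $P\otimes P$, it has mean zero and second moment at most $2\tau^2+\theta^2$. Its average over either argument has second moment at most $\tau^2$.

For both labels, add $K^2P(u)P(v)\psi(u,v)$ to the table, and call the result $n^*$. Each $n_y^*$ has total $K^2$.

*(c) Rounding.* Let $N_y$ be the number of pool examples whose hidden label is $y$. With probability at least $1-2N^{-2}$, both counts satisfy $|N_y-N/2|\le\sqrt{N\log N}$. For the rest of the proof, condition on all labels in $\mathcal L\cup\mathcal U$ and assume this event.

Round the four anchor–anchor entries of $n_y^*$ to integers, and adjust one of them so that the total is $N_y$. This changes those entries by $O(\sqrt{N\log N})$. Call the resulting integer table $n$.

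All templates agree on the anchors, so (b) and (c) change every score by the same amount. Hence *the score of $n$ is $S$ plus a constant*.

Each switched entry other than $(o,o)$ is affected by a single $\nu$ and starts at a value of at least $|w_\nu|/\theta$. Each anchor–anchor entry starts at $\Theta(N)$. By (6) and (9), every entry of $n^*$ and of $n$ is therefore $(1+O(\mu))K^2P(u)P(v)$, and in particular is positive.

**Step 5: The instance.** Let $Y$ be uniform, and let

$$X^{(1)}=(Y,U_1,\dots,U_M),\qquad X^{(2)}=(Y,V_1,\dots,V_M).$$

- In Case I, all $U_p$ and $V_q$ are independent with law $P$, independently of $Y$.
- In Case II, given $Y=y$, the pairs $(U_p,V_p)$ are independent with law $n_y^*/K^2$. Since $\tau=0$, both marginals of this law are $P$.

A classifier applies one template of its view to one of the $M$ copies. Neither the classes nor the distribution depends on the sample. Each class has at most $MN\le2^d$ members, which gives Assumption 3.1. Section B.3 gives Assumption 3.3.

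In Case I, which includes every $\rho\le\sqrt{d/N}$, the views are conditionally independent. In Case II, classifiers on different copies have zero conditional covariance. On a common copy, (9) and (10) bound its absolute value by $\theta(\sigma^2+O(\mu))\le2\mu\rho\le\rho$. So Assumption 3.2 also holds.

**Step 6: The table occurs in the sample.** The *candidates* are all pairs $(p,q)$ in Case I, and the pairs $(p,p)$ in Case II. Call a candidate *lucky* if both of the following hold:

- the counts of $(Y,U_p,V_q)$ on $\mathcal U$ are exactly $n$;
- on every example of $\mathcal L$, both $U_p$ and $V_q$ are the correct anchor.

Let $\pi$ be the probability that a given candidate is lucky, and let $Z$ count the lucky candidates. The two conditions are independent, and the second has probability at least $2^{-N_L}=e^{-O(\mu\Lambda)}$.

For the first, we use the method of types [17, Theorem 11.1.4]. A sample of size $n'$ from a law $Q$ on $k$ points has any prescribed count vector $x$ with probability at least $(n'+1)^{-k}\exp(-n'\,\mathrm{KL}(x/n'\,\|\,Q))$. If $x_i=(1+O(\mu))n'Q_i$ for every $i$, a second-order expansion of $(1+z)\log(1+z)-z$ gives

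$$n'\,\mathrm{KL}(x/n'\,\|\,Q)\le\big(\tfrac12+O(\mu)\big)\chi^2,\qquad\chi^2=\sum_i\frac{(x_i-n'Q_i)^2}{n'Q_i}.$$

We apply this to each label and add the two values of $\chi^2$. Here $k=O(\log^2N)$, so the prefactors are $e^{-O(\log^3N)}=e^{-O(\mu\Lambda)}$. Note that $\chi$ is a norm of the deviation $x-n'Q$.

*Case I.* The reference law is $P\otimes P$, and the deviation has three parts.

- The tilt has squared norm at most $(1+O(\mu))N(2\tau^2+\theta^2)=(1+O(\mu))\,4(1-\delta)^2\Lambda$.
- The switches have squared norm $O(\theta\sum_\nu|w_\nu|)+O(h^4/N)=O(\mu^2\Lambda)$.
- The rounding and the difference between $N_y$ and $K^2$ have squared norm $O(\log N)=O(\mu^2\Lambda)$.

By the triangle inequality, $\chi^2/2\le\big(2(1-\delta)^2+O(\mu)\big)\Lambda$. For small $\mu$, it follows that

$$\pi\ge e^{-2(1-\delta)\Lambda}.$$

Let $\pi_1$ be the probability that a given copy of the first view has the row sums of $n$ as its pool counts and is the correct anchor throughout $\mathcal L$. Define $\pi_2$ likewise for the second view. Switches do not affect these sums, and the tilt contributes squared norm at most $(1+O(\mu))N\tau^2\le(1+O(\mu))\,2(1-\delta)^2\Lambda$. The same calculation gives

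$$\pi_1,\pi_2\ge e^{-(1-\delta)\Lambda}.$$

Fix any realization of copy $p$ in the event defining $\pi_1$. Pool examples with the same label are exchangeable, so the conditional probability that $(p,q)$ is lucky is the same for all such realizations, namely $\pi/\pi_1$. Two candidates sharing only their first index are therefore both lucky with probability $\pi^2/\pi_1$. The analogous statement holds for the second index, and candidates that differ in both indices are independent. Thus

$$\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}\le\frac1{M^2\pi}+\frac1{M\pi_1}+\frac1{M\pi_2}\le3e^{-\delta\Lambda}.$$

*Case II.* The reference law is $n_y^*/K^2$. Only the third part of the deviation remains, so $\pi\ge e^{-O(\mu\Lambda)}\ge e^{-(1-\delta)\Lambda}$. The candidates are independent, which gives $\operatorname{Var}Z/(\mathbb EZ)^2\le1/(M\pi)\le e^{-\delta\Lambda}$.

In both cases, Chebyshev's inequality yields

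$$\Pr[Z\le\mathbb EZ/2]\le12e^{-\delta\Lambda}\le N^{-2}.\tag{11}$$

**Step 7: No update leaves the table.** For templates $f,g$, define

$$H(f,g)=\sum_{y,u,v}n_y(u,v)\big(f(y,u)-\bar f(y)\big)g(y,v).$$

This is the amount by which $f$, evaluated on a lucky copy, outscores its expected value on an independent copy.

The product table contributes zero to $H$. By (6) and (9), the switches and rounding contribute $O(\mu\theta N)$. For the tilt, write $\mathbf 1_{\rm anc}$ for the indicator of the anchors. The other cells have probability $O(\mu)$, so (4) gives

$$\mathbb E_P[\mathbf 1_{\rm anc}\,yg]=m+O(\mu),\qquad\mathbb E_P[\mathbf 1_{\rm anc}(f-\bar f)]=O(\mu).$$

Expanding $\psi$ and using (10), we obtain

$$H(f,g)=N\big(\sigma m\tau+\sigma^2\theta+O(\mu\theta)\big).$$

In Case I, $\sigma m\tau+\sigma^2\theta=\zeta\sigma\lambda$ and $\theta=O(\lambda)$. In Case II, $\sigma^2\theta\ge3\sigma\lambda$, while $\zeta<\sqrt2$. Set $\zeta_0=(1+\zeta)/2>1$. For small $\mu$, in both cases and for all templates,

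$$H(f,g)\ge H_0:=\zeta_0N\sigma\lambda.$$

Condition now on the two copies of a lucky candidate $(p,q)$. For $p'\ne p$, the sum

$$W=\sum_{\mathcal U}\big(f(Y,U_{p'})-\bar f(Y)\big)g(Y,V_q)$$

has independent centered terms of absolute value at most $2$. By (4), its variance is $N(\sigma^2+O(\mu))$. Since $\lambda\le\mu$, Bernstein's inequality gives

$$\Pr[W\ge H_0]\le\exp\left(-\frac{H_0^2}{2N(\sigma^2+O(\mu))+4H_0/3}\right)\le e^{-(\zeta_0^2-O(\mu))\Lambda}\le e^{-\zeta_0\Lambda}.$$

The same bounds hold with the views exchanged.

Call a lucky candidate *spoiled* if $W\ge H_0$ for some view, some other copy and some pair of templates. The conditional probability of being spoiled is at most $2MN^2e^{-\zeta_0\Lambda}\le N^{-2}$. The expected number of spoiled candidates is therefore at most $N^{-2}\,\mathbb EZ$. By Markov's inequality, their number is below $\mathbb EZ/2$ except with probability $2N^{-2}$.

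Combining this with (11) and the event in Step 4(c), a lucky, unspoiled candidate $(p,q)$ exists with probability at least $1-5N^{-2}\ge1-1/N$.

**Step 8: The run.** Start Algorithm 1 at the templates of state $(0,0)$ on the copies $p$ and $q$. All templates on these copies make no mistakes on $\mathcal L$.

Suppose that $g$ uses copy $q$. Moving any template $f$ from copy $p$ to another copy changes $\sum_{\mathcal U}fg$ by $W-H(f,g)<0$, and it cannot reduce the labeled loss. So every best response to $g$ uses copy $p$. Symmetrically, every best response to a classifier on copy $p$ uses copy $q$.

On these two copies, $NJ$ is a constant minus $S/2$. Algorithm 1 therefore follows the unique path of Step 3, and each round on that path lowers $J$ by at least $4\gamma/N\ge\varepsilon$. By (8), there are at least $c\sqrt\kappa/\varepsilon$ such rounds. The run starts in phase $0$ and ends at a fixed point in phase $A$, so both true errors increase by at least $\mu^2/8$. ∎

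### B.5 Proof of Corollary 3.8

Theorem 3.5 gives the upper bound. For the lower bound, let $c_1$ be the constant $c$ of Theorem 3.7.

If $\varepsilon\le c_1\kappa$, that theorem gives $\Omega(\sqrt\kappa/\varepsilon)=\Omega(\sqrt{\varepsilon+\kappa}/\varepsilon)$ rounds.

Otherwise, $\varepsilon>c_1\sqrt{d/N}$. We have $d\ge C\log^3N$ and $N_L/N\le c\sqrt{d/N}$, so the hypothesis of Proposition 3.6 holds once the constants $C$ and $1/c$ of the corollary are large enough. Its classes have at most $\sqrt N\le2^d$ members, and it gives $\Omega(\varepsilon^{-1/2})=\Omega(\sqrt{\varepsilon+\kappa}/\varepsilon)$ rounds. ∎

### B.6 Proof of Corollary 3.9

Take $\varepsilon=1/N$, which is at most $c_1\kappa$ for large $N$. Theorems 3.5 and 3.7 give

$$\mathcal T_{1/N}=\Theta(N\sqrt\kappa)=\Theta\big(N\sqrt\rho+N^{3/4}d^{1/4}\big).$$

For $\rho=0$, the instance of Theorem 3.7 is exactly conditionally independent. For every $\rho$, the productive rounds of that theorem are consecutive from the start of the run, so halting at the first non-improving round removes none of them. ∎
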